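# Turbo codes: decoding with finitely many levels.

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the no-error phase of a turbo code, the fields exchanged by the decoder drift to infinity. We ask what remains of this phase when messages can take only $M$ values. We consider recursive codes with a random interleaver, at infinite block length. We optimize over all local extrinsic update rules which are the same at every site and do not remember earlier messages; the rule may change at each iteration. On the Gaussian and binary symmetric channels, at any positive noise, the error probability per bit is at least $e^{-CM}$. Exponential decay in $M$ is attained whenever unquantized decoding succeeds and the stability condition holds strictly. For the nearest neighbour code on the Gaussian channel with noise parameter $w^2$, the optimal exponent is asymptotic to $6\sqrt{w^{-2}-\log4}$ at the threshold.

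## 1. Introduction.

A turbo code [1] is decoded by two processors which repeatedly exchange one number for each information bit. Montanari and Sourlas [2] described these codes as pairs of disordered spin chains. In that language Montanari [3] computed the local stability threshold of the no-error phase. He also explained how the decoder approaches this phase: the distribution of the exchanged fields travels to infinity as a front, like the free energy of a polymer on a tree.

A real decoder stores each field in a few bits, so the front cannot travel forever. The meaning of the stored symbols may however change with time, and the quantizer may follow the front. Can some decoder of this kind reach the no-error phase? If not, how small an error can be obtained with $M$ symbols?

Particular quantized decoders have been much studied, see for instance [4, 6, 7]. The closest work is by Kudekar, Richardson and Iyengar [5], who treat belief propagation clipped at $\pm K$ on low-density parity-check codes. With variables of degree two, they show that clipping destroys the zero-error fixed point, except on the erasure channel, and that a Bhattacharyya parameter $O(e^{-K/2})$ can still be reached. Their negative result concerns that one rule. Jain, Koehler, Liu and Mossel [8] treat all rules in a different problem, reconstruction on a tree, where a finite alphabet shifts the threshold.

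Allowing all rules can change the answer. In testing two hypotheses from independent samples with bounded likelihood ratios, a fixed automaton has an error floor exponential in its number of states [9]. With a time dependent rule, four states give vanishing error [10].

We show that time dependence does not rescue turbo decoding. Let $P_e(M)$ be the best error probability per bit over the $M$-level decoders defined in Section 2. It is governed by two numbers, given in Eq. (1.2): the stability parameter $\phi$ of [3], and the branching number $\mu$ of the polymer.

* If $\mu>1$, then $P_e(M)\ge e^{-CM}$. The Gaussian and binary symmetric channels have $\mu=\infty$.
* If unquantized decoding succeeds and $\phi<1$, then $P_e(M)\le e^{-cM}$ for large $M$. If moreover $\mu<1$, then $P_e(M)=0$ for some finite $M$.
* On the Gaussian channel the exponent is at most $(1+o(1))\sqrt{24\log(1/\phi)}$ as $\phi\uparrow1$. This is exact for codes whose unquantized decoding succeeds up to the stability threshold, such as the nearest neighbour code.

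We use the model of [3]. Let $g_1,g_2$ be polynomials over $\mathbb Z_2$ of degree at most $r$, with constant term 1. For Ising spins $\sigma$, let $\epsilon_i(\sigma)$ be the product of the $\sigma_{i-j}$ over the exponents $j$ occurring in $g_1$. Define $\eta_i(\sigma)$ in the same way from $g_2$. A codeword is a pair $\sigma^{(1)},\sigma^{(2)}\in\{\pm1\}^N$, with $\sigma_i=1$ for $i\le0$, such that
$$\epsilon_{\rho(i)}(\sigma^{(1)})=\epsilon_i(\sigma^{(2)}),\qquad i=1,\dots,N.\tag{1.1}$$
The permutation $\rho$ and the codeword are uniformly random, and the $\epsilon$'s are the information bits. The code is always assumed *recursive*, meaning that $g_1$ does not divide $g_2$. A common factor does not affect the relation between $\epsilon$ and $\eta$, so we take $g_1,g_2$ coprime. The nearest neighbour code, model (a) of [3], has $g_1=1+x$ and $g_2=1$.

In each chain, $\epsilon_i$ and $\eta_i$ are sent through memoryless symmetric channels. Their half log-likelihood ratios are the couplings $J_i$ and $h_i$. The *gauged* couplings $J_i\epsilon_i$ and $h_i\eta_i$ are independent of the codeword and of each other. They are copies of two variables $J,h\in(-\infty,+\infty]$, and the measures $e^{-x}\mathbb P(J\in dx)$ and $e^{-x}\mathbb P(h\in dx)$ on $\mathbb R$ are even. We put $z_J=\mathbb Ee^{-J}$, $z_h=\mathbb Ee^{-h}$, and assume $z_J>0$ and $0<z_h<1$.

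The *energy* of a spin flip is twice the sum of the gauged couplings of the terms it changes. On an infinite chain, a nonempty finite flip changes at least two $\epsilon$'s, since no multiple of $g_1$ is a monomial. There is a period $\omega$ such that $g_1$ divides $1+x^j$ exactly when $\omega$ divides $j$ [3, Lemma 3.2]. Hence a finite flip changing only $\epsilon_0$ and $\epsilon_j$ among the $\epsilon$'s exists exactly when $j\in\omega\mathbb Z\setminus\{0\}$. We call such a $j$ a *partner*. Its flip has energy $\Delta_j$ and changes $d_j$ of the $\eta$'s, where $d_j$ is the weight of $(1+x^{|j|})g_2/g_1$. Summing over partners, set
$$\phi=\sum_j\mathbb Ee^{-\Delta_j/2}=z_J^2\sum_jz_h^{d_j},\qquad \mu=\sum_j\mathbb P(\Delta_j<\infty).\tag{1.2}$$
These are the values at $\beta=1/2$ and $\beta\downarrow0$ of the function $e^{\beta v(\beta)}$ of [3].

Section 2 defines the decoders and states two bounds on one iteration. Sections 3, 4 and 5 prove the three results above, and Section 6 discusses their scope. The lemmas of Section 2 are proved in the Appendices.

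## 2. A recursion for quantized decoders.

A *decoder* has a finite window $W$ and a finite number $T$ of iterations. Its initial messages are constant. At each iteration, site $i$ of either chain sends a message to the site linked to it by Eq. (1.1). This message is a function of

* the couplings of its own chain at the sites $j$ with $|j-i|\le W$;
* the messages received at the previous iteration at the sites with $0<|j-i|\le W$.

The function is arbitrary and may be randomized. It may depend on the chain and on the iteration, but not on $i$, apart from irrelevant changes near the ends. No symmetry is required. Finally, bit $i$ is guessed from the couplings and the last received messages of the first chain at $|j-i|\le W$.

The decoder has *$M$ levels* if every message lies in $\{1,\dots,M\}$. Couplings and internal computations have unlimited precision. We define $P_e(M)$ as the infimum, over all $M$-level decoders, of the limit as $N\to\infty$ of the mean error probability per bit. In particular $W$ and $T$ are unrestricted.

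A *message law* is a pair $P=(P_+,P_-)$, the distributions of a message given its bit. Take a window centred at 0 with independent uniform spins. Given the spins, draw the couplings, and draw independent messages with laws $P_{\epsilon_j}$ at the sites $j\ne0$. Denote by $Q=Q(P)$ the pair of laws of these observations given $\epsilon_0=\pm1$.

**Lemma 2.1.** *For a fixed decoder, the limiting error probability is given by the following recursion. The law $P_0$ is uninformative, and $P_{t+1}$ is the image of $Q(P_t)$ under the appropriate update rule. The final guess is made from two observations, independent given the bit, with laws $P_T$ and $Q(P_T)$.*

For symmetric rules this is standard density evolution [4]. Appendix B covers arbitrary rules.

To a law $P$ we attach
$$B=\int\sqrt{dP_+dP_-},\qquad R(\ell)=\int\min\{e^{-\ell/2}dP_+,\ e^{\ell/2}dP_-\}.$$
The best guess of the bit errs with probability $R(0)/2$, and $R(0)\le B\le\sqrt{2R(0)}$. Processing an observation cannot decrease $R$. If $R(0)>0$, then $\log R$ is $\frac12$-Lipschitz.

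As in [3], let $X$ be the likelihood ratio of the wrong value of the bit to the true one. Then
$$e^{\ell/2}R(\pm\ell)=\mathbb E[\min(1,e^\ell X)\mid\text{bit}=\pm1].\tag{2.1}$$
We write $\bar R(\ell)=\frac12(R(\ell)+R(-\ell))$ and $U(\ell)=e^{\ell/2}\bar R(\ell)=\mathbb E\min(1,e^\ell X)$. A subscript $t$ refers to $P_t$, and a subscript $Q$ to $Q(P)$.

The size of the alphabet enters through one formula. For a message with $M$ values,
$$R(\ell)=\sum_mb_m\,e^{-|\ell-\ell_m|/2},\qquad b_m=\sqrt{P_+(m)P_-(m)},\quad\ell_m=\log\frac{P_+(m)}{P_-(m)},\tag{2.2}$$
where terms with $b_m=0$ are omitted. Thus $R$ has at most $M$ kinks, and $R''=R/4$ between them.

For a finite set $S$ of partners, define the even measure
$$\Theta_S(dx)=e^{-x/2}\sum_{j\in S}\mathbb P(\Delta_j\in dx),\qquad x\in\mathbb R.$$
Put $c_0=\mathbb E\min(1,e^{-\Delta_\omega})>0$. The next two lemmas turn the linearization of [3] into inequalities which are uniform in the message law.

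**Lemma 2.2.** *We always have $R_Q\ge c_0\bar R$. Moreover, for every finite $S\ni\omega$ and $\alpha\in(0,1)$ there is $u_0\in(0,1]$ such that, for all $P$, $W$ and $\ell$,*
$$R_Q(\ell)\ge\min\big\{u_0e^{-|\ell|/2},\ (1-\alpha)(\Theta_S*\bar R)(\ell)\big\}.\tag{2.3}$$

**Lemma 2.3.** *There are constants $C$, $B_0>0$ and a sequence $\zeta_W\to0$ with the following property. If $B\le B_0$, the ratio $X'$ of $Q$ and the ratios $X_j$ of the incoming messages satisfy*
$$X'\le\sum_je^{-\Delta_j}X_j+V,\qquad\mathbb E\sqrt V\le CB^2+\zeta_W,\tag{2.4}$$
*where the sum is over the partners which fit in the window. In particular*
$$B_Q\le\phi B+CB^2+\zeta_W.\tag{2.5}$$
*For the nearest neighbour code one may take $C=0$ and $B_0=1$.*

For two conditionally independent observations $B$ is multiplicative, and $R(0)$ is at least the product of its two values. The best final guess therefore satisfies
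$$\tfrac12c_0R_T(0)^2\le\mathbb P(\text{error})\le\tfrac12B_TB_{Q(P_T)}.\tag{2.6}$$

## 3. The loss of the no-error phase.

**Theorem 3.1.** *If $\mu>1$, there is a constant $C$, depending only on the code and the channels, such that $P_e(M)\ge e^{-CM}$ for all $M\ge1$.*

Far from the kinks of $\bar R$, the linearized iteration multiplies $\bar R$ by about $\mu$ rather than by $\phi$. A decoder can only make progress near its kinks. It is free to move them, so we follow an area instead of the value at a point.

*Proof.* For $x\ge0$ let $\psi(x)=\sum_{j\in S}\mathbb E\min(1,e^{x-\Delta_j})$. This function is positive and increases to $\sum_{j\in S}\mathbb P(\Delta_j<\infty)$. Directly from the definition and the evenness of $\Theta_S$,
$$\int e^{-|x-y|/2}\,\Theta_S(dy)=e^{-|x|/2}\,\psi(|x|).\tag{3.1}$$
Since $\mu>1$, we can fix $S$, $\alpha$, $x_0>0$ and $\kappa,\kappa'>0$ such that
$$(1-\alpha)\psi(x_0)\ge e^\kappa,\qquad(1-\alpha)\psi(0)\ge e^{-\kappa'}.$$
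Let $u_0$ be given by Lemma 2.2. That lemma also shows that every $R_t$ is positive. Define
$$y_t(\ell)=\log\frac{u_0e^{-|\ell|/2}}{\bar R_t(\ell)}=\log\frac{u_0}{U_t(|\ell|)},\qquad A_t=\int_{\mathbb R}\max(y_t,0)\,d\ell.$$
The function $y_t$ is even, nonincreasing in $|\ell|$ and 1-Lipschitz. Since $R_0(\ell)=e^{-|\ell|/2}$, we have $A_0=0$.

Let $\mathcal N$ be the set of points within distance $x_0$ of a kink of $\bar R_t$. There are at most $2M$ kinks, so $|\mathcal N|\le4x_0M$. The right side of (2.3) is even, so it is also a lower bound on $\bar R_{t+1}$. On the interval $I=\{y_{t+1}>0\}$ the minimum there must be its second term. Equations (2.2) and (3.1) then give
$$y_{t+1}\le y_t-\kappa+(\kappa+\kappa')\mathbf 1_{\mathcal N}\qquad\text{on }I.$$
Integrating, we obtain
$$A_{t+1}+\kappa|I|\le A_t+\kappa L_0,\qquad L_0=4x_0(1+\kappa'/\kappa)M.$$

If $|I|\ge L_0$, then $A_{t+1}\le A_t$. If $|I|<L_0$, the Lipschitz property gives $A_{t+1}\le L_0^2/4$. By induction $A_t\le L_0^2/4$ for all $t$.

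The Lipschitz property also gives $A_t\ge\max(y_t(0),0)^2$. Hence $R_t(0)\ge u_0e^{-L_0/2}$, and (2.6) yields $P_e(M)\ge\frac12c_0u_0^2e^{-L_0}$. $\square$

## 4. The construction of good decoders.

We say that *unquantized decoding succeeds* if decoders with unrestricted messages achieve arbitrarily small error. The best such decoder is the usual sliding window turbo decoder, which computes the exact posterior on the tree of Appendix B. By (2.5), the condition holds for the nearest neighbour code whenever $\phi<1$.

Let $s(\delta)=(4/\delta)\sinh(\delta/4)$.

**Theorem 4.1.** *Suppose that unquantized decoding succeeds and that $\phi<1$.*

1. *If $\delta_0>0$ solves $s(\delta_0)\phi=1$, then*
$$\liminf_{M\to\infty}-\frac1M\log P_e(M)\ge\frac{\delta_0}2.$$
2. *There are decoders with arbitrarily small error all of whose messages have entropy at most a fixed constant.*
3. *If $\mu<1$, then $P_e(M)=0$ for some finite $M$.*

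*Proof.* All three constructions begin with the same preliminary phase. Fix $b>0$. By hypothesis and (2.6), some unrestricted message has $R(0)<b^2/2$. The same is then true of the finitely many couplings from which that message is computed. By martingale convergence it remains true after each coupling is rounded to sufficiently many values. Let every site simply forward its rounded couplings and all it has received from the other sites of its window. This reaches $B\le b$ with a finite alphabet, whose size depends on $b$.

*Part 1.* We follow the Bhattacharyya argument of [5], adding a shifted grid. Compute the exact log-likelihood ratio $L$ of $Q$. Divide the line into cells of width $\delta$, keep those which meet $[-K,K]$, and merge the rest into two outer cells. Send the cell containing $L$. This uses at most $2K/\delta+4$ symbols.

Each outer cell contributes at most $e^{-K/2}$ to the new $B$. An inner cell with centre $c$ contributes
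$$\sqrt{Q_+(\text{cell})Q_-(\text{cell})}\le\frac{e^{-c/2}Q_+(\text{cell})+e^{c/2}Q_-(\text{cell})}2=\int_{\text{cell}}\cosh\frac{L-c}2\ \sqrt{dQ_+dQ_-}.$$
Averaged over translations of the grid, the hyperbolic cosine equals $s(\delta)$. At each iteration we can therefore choose a translation for which the new $B$ is at most $s(\delta)B_Q+2e^{-K/2}$.

Fix $\delta<\delta_0$, and take $b\le B_0$ so small that $\lambda=s(\delta)(\phi+Cb)<1$. Choose $W$ with $s(\delta)\zeta_W\le e^{-K/2}$. By (2.5),
$$B_t\le b\quad\Longrightarrow\quad B_{t+1}\le\lambda B_t+3e^{-K/2}.\tag{4.1}$$
Take $K=(M-4)\delta/2$. For large $M$ the preliminary phase fits in the alphabet, and the condition $B_t\le b$ is preserved. Eventually both $B_t$ and $B_Q$ are $O(e^{-K/2})$. Then (2.6) gives $P_e(M)=O(e^{-M\delta/2})$, and we let $\delta\uparrow\delta_0$.

*Part 2.* Count time from the end of the preliminary phase. Fix $\lambda'\in(\lambda,1)$ and put $b_t=b\lambda'^{\,t}$. Use the same rule, with $K_t$ defined by $3e^{-K_t/2}=(\lambda'-\lambda)b_t$ and a corresponding window. By (4.1) and (2.5), both $B_t$ and $B_{Q(P_t)}$ are at most $b_t$, so the error tends to zero. Moreover, for $y\ge0$,
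$$\mathbb P(|L|\le y)=\int_{|L|\le y}\cosh\frac L2\ \sqrt{dQ_+dQ_-}\le e^{y/2}b_t=\frac{3\,e^{-(K_t-y)/2}}{\lambda'-\lambda}.$$
The index of the transmitted cell, counted from the nearer outer cell, thus has an exponential tail uniformly in $t$. The message is determined by this index and one sign, so its entropy is bounded.

*Part 3.* Fix $\ell>0$. Send the sign of $L$ if $|L|>\ell$, and send 0 otherwise. Let $q_1$ be the probability that the message is not the true sign, and $q_2$ the probability that it is the opposite sign. Put $n=q_1+e^\ell q_2$. Since $q_1=\mathbb P(X'\ge e^{-\ell})$ and $q_2=\mathbb E[X';X'<e^{-\ell}]$,
$$n=\mathbb E\min(1,e^\ell X').\tag{4.2}$$
The message has $U(y)\le q_1+e^yq_2$ for all $y$. It also has $B\le q_1+2\sqrt{q_2}$, so that $B^2\le2n^2+8e^{-\ell}n$.

Apply (4.2) and (2.4) to the next iteration, using $\min(1,x)\le\sqrt x$ for the term $V$. Channel symmetry gives $\mathbb Ee^{-\Delta_j}=\mathbb P(\Delta_j<\infty)$. For small $n$, the next value $n'$ therefore satisfies
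$$n'\le\big(\mu+8Ce^{-\ell/2}+2Ce^{\ell/2}n\big)\,n+e^{\ell/2}\zeta_W.$$
Choose $\ell$ with $\mu+8Ce^{-\ell/2}<1$. The first value of $n$ is at most $e^{\ell/2}B_Q$, so a fixed preliminary phase makes it small enough for the bracket to be less than 1. Taking $T$ and $W$ large then makes $n$, and hence the error, arbitrarily small. $\square$

When $\mu>1$ and Theorem 4.1 applies, an error $p$ thus requires $\log_2\log(1/p)+O(1)$ bits per message at fixed length. A bounded average number of bits suffices at variable length.

As an example, take the nearest neighbour code with $\mathbb P(J<\infty)^2=\mathbb P(h<\infty)=q$. Then $\mu=2q^2/(1-q)$. A finite alphabet reaches the no-error phase if $q<1/2$. It cannot if $q>1/2$, however reliable the finite couplings are.

## 5. The error floor near the stability threshold.

We now take the Gaussian channel of [3]. Here $h$ has mean and variance $1/w^2$, while $J$ has mean and variance $1/(2w^2)$. With $z=e^{-1/(2w^2)}$ we have $\phi=\sum_jz^{1+d_j}$. Let $w_{loc}$ be the point at which $\phi=1$. For $w<w_{loc}$ put $\Lambda=\log(1/\phi)$.

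**Theorem 5.1.** *For every recursive code on this channel, as $w\uparrow w_{loc}$,*
$$\limsup_{M\to\infty}-\frac1M\log P_e(M)\le(1+o(1))\sqrt{24\Lambda}.$$

Since $s(\delta)=1+\delta^2/96+O(\delta^4)$, the exponent $\delta_0/2$ of Theorem 4.1 is also asymptotic to $\sqrt{24\Lambda}$. For the nearest neighbour code that theorem applies throughout $w<w_{loc}$. In this case $\phi=2z^2/(1-z)$, so $w_{loc}^{-2}=\log4$ and $\Lambda\sim\frac32(w^{-2}-\log4)$.

**Corollary 5.2.** *For the nearest neighbour code on this channel, both the lower and the upper limit of $-M^{-1}\log P_e(M)$ are asymptotic to $6\sqrt{w^{-2}-\log4}$ as $w\uparrow w_{loc}$.*

A loss quadratic in the cell width is classical for one fine quantization of a smooth law [11]. Here the decoder also controls the law being quantized. We shall show that it pays either the quantization loss or a larger loss in Jensen's inequality. The next lemma separates the two cases.

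**Lemma 5.3.** *Let $\gamma$ be a centred Gaussian density and $\alpha>0$. There is $\theta>0$ with the following property. Suppose that $\log F$ is $\frac12$-Lipschitz and that $G=\log(\gamma*F)-\gamma*\log F$ satisfies $G(\ell_0)\le\theta$. Then, on $[\ell_0-1,\ell_0+1]$, the first two derivatives of $\gamma*F$ are at most $\frac\alpha8\,\gamma*F$ in absolute value.*

*Proof.* Otherwise there are counterexamples $F_n$ with $\ell_0=0$, $F_n(0)=1$ and $G_n(0)\to0$. A subsequence converges locally uniformly to some $F$, and $|\log F_n(x)|\le|x|/2$. By dominated convergence $F$ gives equality in Jensen's inequality, so $F\equiv1$. Then $\gamma*F_n\to1$, $\gamma'*F_n\to0$ and $\gamma''*F_n\to0$ uniformly on $[-1,1]$, a contradiction. $\square$

*Proof of Theorem 5.1.* Fix $\alpha\in(0,1/10)$. Let $\gamma$ have variance $4/w_{loc}^2$, and take $\theta$ from Lemma 5.3. Put $\delta_*=\sqrt{96\Lambda}$. Fix any $w<w_{loc}$ so close to $w_{loc}$ that
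$$\Lambda\le\alpha\theta/4,\qquad\delta_*\le\alpha^2.$$

The measure $\Theta_S$ is a sum of centred Gaussians with masses $z^{1+d_j}$ and variances $4(1+d_j)/w^2$. It is therefore a multiple of $\gamma*\nu$, where $\nu$ is a finite mixture of centred Gaussians. Its mass tends to $\phi$ as $S$ grows. By Lemma 2.2 we can choose $\nu$ and $u_0$, independently of the decoder, so that
$$R_{t+1}\ge\min\big\{u_0e^{-|\ell|/2},\ e^{-(1+\alpha)\Lambda}\,\gamma*\nu*\bar R_t\big\}.\tag{5.1}$$

From now on $M$ is large. Set
$$K=\frac{\delta_*M}{2(1-5\alpha)},\qquad I=[-K,K],\qquad R_*=u_0e^{-K/2},$$
$$\hat R_t=\min(R_t,R_*),\qquad f_t(\ell)=\sqrt{\hat R_t(\ell)\hat R_t(-\ell)},\qquad\tilde R=e^{-(1+\alpha)\Lambda}\,\gamma*\nu*f_t.$$
These three functions are at most $R_*$ and have $\frac12$-Lipschitz logarithms. Since $f_t\le\bar R_t$, Eq. (5.1) gives $\hat R_{t+1}\ge\tilde R$ on $I$. We shall prove by induction that
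$$\Phi_t:=\int_I\log\frac{R_*}{\hat R_t}=\int_I\log\frac{R_*}{f_t}\le2\alpha K^2.\tag{5.2}$$
Initially $\Phi_0=0$.

Let $G\ge0$ be the function of Lemma 5.3 for $F=\nu*f_t$. Let $D=\log(\hat R_{t+1}/\tilde R)$, which is nonnegative on $I$. Jensen's inequality for $\nu$ gives
$$\log\hat R_{t+1}\ge\gamma*\nu*\log f_t-(1+\alpha)\Lambda+G+D.$$
The function $\log f_t$ is even and $\frac12$-Lipschitz, so translating it by $x$ changes its integral over $I$ by at most $x^2/2$. Convolving with $\gamma*\nu$ thus changes this integral by at most a constant independent of $M$. For large $M$ that constant is below $2\alpha K\Lambda$, and
$$\Phi_{t+1}\le\Phi_t+2K\Lambda(1+2\alpha)-\int_I(G+D).\tag{5.3}$$

Divide $I$ into blocks of length between $\alpha/2$ and $\alpha$. Call a block *rough* if $G>\theta$ throughout it, and *smooth* otherwise. On a smooth block $|\tilde R'|$ and $|\tilde R''|$ are at most $\alpha\tilde R/8$. There are three cases.

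*(i) $\tilde R\ge R_*e^{-\alpha K}$ on all of $I$.* Then $\Phi_{t+1}\le2\alpha K^2$ directly.

*(ii) $\tilde R\le R_*/2$ on all of $I$.* Cut the smooth blocks at the kinks of $R_{t+1}$. This gives at most $M+4K/\alpha$ pieces. On each piece $v=R_{t+1}-\tilde R$ is nonnegative, and by (2.2)
$$v''=\tfrac14R_{t+1}-\tilde R''\ge\big(\tfrac14-\tfrac\alpha8\big)\tilde R.$$
Let $\ell_1$ minimize $v$ on the closed piece. Since $\tilde R$ varies there by a factor at most $e^{\alpha^2/8}$,
$$\frac{R_{t+1}(\ell)}{\tilde R(\ell)}\ge1+\Big(1-\frac\alpha2\Big)e^{-\alpha^2/8}\,\frac{(\ell-\ell_1)^2}8.$$
The right side is less than 2, so the inequality also holds with $\hat R_{t+1}$ in place of $R_{t+1}$. Taking logarithms and using $|\ell-\ell_1|\le\alpha$, we get $D\ge(1-\alpha)(\ell-\ell_1)^2/8$. A piece of length $\delta$ therefore contributes at least
$$(1-\alpha)\frac{\delta^3}{96}\ge(1-\alpha)\Lambda(3\delta-2\delta_*)$$
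to $\int D$; here we used $\delta^3\ge3\delta_*^2\delta-2\delta_*^3$. On the rough blocks $G>\theta\ge3\Lambda$. Adding up,
$$\int_I(G+D)\ge(1-\alpha)\Lambda\Big[6K-2\delta_*\Big(M+\frac{4K}\alpha\Big)\Big]\ge2K\Lambda(1-\alpha)(1+6\alpha).$$
This exceeds $2K\Lambda(1+2\alpha)$, so (5.3) gives $\Phi_{t+1}\le\Phi_t$.

*(iii) Neither (i) nor (ii) holds.* Then $\log\tilde R$ varies on $I$ by at least $\alpha K-\log2\ge3\alpha K/4$. The smooth blocks account for at most $\alpha K/4$ of this variation. The slope never exceeds $\frac12$, so the rough blocks have total length at least $\alpha K$. Hence $\int_IG\ge\alpha\theta K\ge4K\Lambda$, and again $\Phi_{t+1}\le\Phi_t$.

This proves (5.2). If $\log(R_*/\hat R_t(0))$ exceeded $\sqrt\alpha K$, the Lipschitz property would force $\Phi_t>2\alpha K^2$. Therefore $R_t(0)\ge u_0e^{-K/2-\sqrt\alpha K}$ for all $t$. By (2.6),
$$\limsup_{M\to\infty}-\frac1M\log P_e(M)\le\frac{1+2\sqrt\alpha}{1-5\alpha}\sqrt{24\Lambda}.$$
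Since $\alpha$ can be arbitrarily small, the theorem follows. $\square$

## 6. Conclusion.

For the decoders of Section 2 and channels with $\mu>1$, the travelling front of [3] cannot be imitated with a finite alphabet. The stability condition $\phi<1$ is replaced by $\mu<1$, which counts only the perfectly reliable channel outputs. In between, where $\phi<1<\mu$ and unquantized decoding succeeds, the best error is $e^{-\Theta(M)}$.

For a general code, unquantized decoding may fail before $w_{loc}$, and Theorem 4.1 then says nothing near that point. The constant $\sqrt{24}$ still has a local meaning. Let the initial messages be independent noisy copies of the bits, with a positive error probability which is sufficiently small and independent of $M$. The preliminary phase is then unnecessary. The proof of Theorem 5.1 is unchanged once $u_0$ is taken below $R_0(0)$. With this start the exponent is asymptotic to $\sqrt{24\Lambda}$ for every recursive code.

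We have not treated the case $\mu=1$, nor rules which vary from site to site. At fixed noise our two bounds on the exponent do not coincide, and we have not shown that $-M^{-1}\log P_e(M)$ converges. Some restriction on memory is unavoidable, since a site which stores earlier messages can receive a long message one symbol at a time.

## Appendix A. The two bounds on one iteration.

*Proof of Lemma 2.2.* Extra information can only lower $R_Q$. We may therefore enlarge the window until it contains the flips of all partners in $S$, and reveal the spins up to the group generated by these flips.

For $A\subset S$, the product of the flips of the partners in $A$ changes $\epsilon_j$ for $j\in A$. It changes $\epsilon_0$ exactly when $|A|$ is odd. Let $\Delta_A$ be its energy. The likelihood ratio of the wrong value of $\epsilon_0$ is now
$$X'=\frac{Z_{\rm odd}}{Z_{\rm even}},\qquad Z_{\rm odd/even}=\sum_{|A|\ {\rm odd/even}}e^{-\Delta_A}\prod_{j\in A}X_j.$$
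The $\epsilon_j$ are independent and uniform. So, given either value of $\epsilon_0$, the $X_j$ are independent copies of $X$, independent of the gauged couplings. By (2.1) it suffices to bound $\mathbb E\min(1,e^\ell X')$ from below for $\ell\ge0$. Write $u=U(\ell)$.

The choice $S=\{\omega\}$ gives $X'=e^{-\Delta_\omega}X_\omega$ and the bound $c_0u$. This is the first assertion. For general $S$ put
$$\Sigma=\sum_{j\in S}\mathbb E\,U(\ell-\Delta_j)=e^{\ell/2}(\Theta_S*\bar R)(\ell)\ge c_0u,$$
with $U(-\infty)=0$. For $\alpha<1/3$ we shall find $u_1\in(0,1]$ such that
$$\mathbb E\min(1,e^\ell X')\ge(1-3\alpha)\Sigma\qquad\text{whenever }u\le u_1.\tag{A.1}$$
For $u>u_1$ we use the first assertion instead. Then (2.3) follows with $u_0=c_0u_1$, after renaming $\alpha$.

Let $n$ be the number of couplings occurring in the $\Delta_j$, $j\in S$. Let $\mathcal G_j$ be the event that all $n$ gauged couplings are at least $-H$, and that those in $\Delta_j$ are at most $H$. Put $c_1=e^{2nH}$ and $\delta=\alpha2^{-|S|}c_1^{-2}$, and define
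$$x_j=\min(1,e^{\ell-\Delta_j}X_j)\,\mathbf 1_{\mathcal G_j},\qquad y_j=x_j\,\mathbf 1\{X_k\le\delta\text{ for all }k\in S\setminus\{j\}\}.$$
For finite $\Delta$ we have $U(\ell-\Delta)\le u\max(1,e^{-\Delta})$, and $\mathbb Ee^{-\Delta_j}\le1$. By dominated convergence we can thus fix $H$, independently of $P$ and $\ell$, so that
$$\sum_j\mathbb Ex_j\ge\Sigma-\alpha c_0u.\tag{A.2}$$

We claim that
$$(1+\alpha)\min(1,e^\ell X')\ge\min\Big(1,\sum_jy_j\Big).\tag{A.3}$$
We may assume that some $y_j>0$, so that $e^{-\Delta_A}\le c_1$ for every $A$.

* If all $X_k\le\delta$, then $Z_{\rm even}\le1+\alpha$ and $e^\ell Z_{\rm odd}\ge\sum_ky_k$. This gives the claim.
* Otherwise $X_j$ is the only ratio above $\delta$, and $y_j$ is the only nonzero term. Put $\xi=e^{-\Delta_j}X_j\ge X_j/c_1$. Then $Z_{\rm odd}\ge\xi$ and $Z_{\rm even}\le1+2^{|S|}c_1\delta X_j\le1+\alpha\xi$. As $\ell\ge0$, we get $e^\ell X'\ge e^\ell\xi/(1+\alpha e^\ell\xi)\ge y_j/(1+\alpha)$.

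Finally, $\min(1,\sum y_j)\ge\sum y_j-\sum_{j<k}y_jy_k$. We also have $x_j\le c_1\min(1,e^\ell X_j)$ and $\mathbb P(X_k>\delta)\le u/\delta$. By independence,
$$\mathbb E\min\Big(1,\sum_jy_j\Big)\ge\sum_j\mathbb Ex_j-|S|^2\Big(\frac{c_1}\delta+c_1^2\Big)u^2.$$
Choose $u_1$ so that the last term is at most $\alpha c_0u$ for $u\le u_1$. With (A.2) and (A.3), this proves (A.1). $\square$

*Proof of Lemma 2.3.* We use the standard decomposition into error events. The window involves the spins at the sites $-W-r,\dots,W$. For a set $E$ of these spins, let $a(E)$ and $d(E)$ be the numbers of $\epsilon$'s and $\eta$'s in the window changed by flipping $E$. Let $Y(E)$ be the likelihood ratio of the flipped configuration to the true one.

Call $E$ *connected* if its consecutive elements differ by at most $r$. Distinct components share no term, so $Y$ is multiplicative over components. If $E$ changes $\epsilon_0$, exactly one component does so, and the rest of $E$ leaves $\epsilon_0$ unchanged. Factoring out that component gives
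$$X'\le\sum_{E\text{ connected, changing }\epsilon_0}Y(E),\qquad\mathbb E\sqrt{Y(E)}=z_J^{\,a}\,z_h^{\,d}\,B^{a-1}.$$

To count these sets, write $b_1g_1+b_2g_2=1$ with polynomials $b_1,b_2$ of degree at most $r$. This identity shows that each $k\in E$ with $k\ge-W+r$ has a changed term at some site of $[k-r,k]$. Hence $|E|\le2r+(r+1)(a+d)$. By connectedness, $E$ and the terms it changes lie in an interval around 0 containing at most $C_1(a+d)$ sites, for an integer $C_1$ depending only on $r$.

The set $E$ is determined by the changed $\epsilon$'s and by its intersection with the first $r$ spins. For any $\tau>0$, the number of sets with given $a$ and $d$ is therefore at most
$$2^r\binom{C_1(a+d)}{a-1}\le2^r(1+\tau)^{C_1(a+d)}\tau^{1-a}.$$
Choose $\tau$ with $(1+\tau)^{C_1}z_h<1$. The sum over $d$ then converges, and for small $B$ the sets with $a\ge3$ contribute at most $CB^2$ to $\sum\mathbb E\sqrt{Y(E)}$.

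Now let $a\le2$. If $E\subset[-W,W-r]$, all the terms it changes lie in the window. It is then the flip of a partner $j$, and $Y(E)=e^{-\Delta_j}X_j$. Otherwise $a+d\ge(W-r)/C_1$. The contribution of such sets is bounded by the tail $\zeta_W$ of a convergent series, uniformly in $B\le1$.

Let $V$ be the sum of $Y(E)$ over these last sets and those with $a\ge3$. Subadditivity of the square root gives (2.4) and (2.5). For the nearest neighbour code $r=1$, so connected sets are intervals and $a\ge3$ never occurs. $\square$

## Appendix B. On the limit of infinite block length.

*Proof of Lemma 2.1.* Choose a uniform bit, and follow the computation of its estimate backwards, exposing $\rho$ only where needed. This produces a tree of boundedly many windows. The centre of each child window is linked by (1.1) to a site of its parent. With probability $1-O(1/N)$, the windows use disjoint sets of spins and avoid the ends of the chains. Condition on such an outcome.

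Given $\rho$, the spins in the windows are uniform subject to those products of constraints (1.1) which involve no other spin. Such a product is indexed by a set $S_2$ of sites of the second chain, together with its image $S_1=\rho(S_2)$.

The map from $S_k$ to the monomial $\prod_{i\in S_k}\epsilon_i$ is injective, because $\epsilon_i$ is $\sigma_i$ times earlier spins. The positions of the windows therefore leave boundedly many candidates for $(S_1,S_2)$. No candidate contains the site $N$, since $\sigma_N$ occurs only in $\epsilon_N$ and lies outside the windows.

The unexposed part of $\rho$ is a uniform bijection. If a candidate $S_2$ contains an unexposed site, its unexposed sites form a nonempty proper subset of all the unexposed sites. The event $\rho(S_2)=S_1$ then has probability $O(1/N)$.

Thus, with probability $1-O(1/N)$, the only constraints are the links of the tree. The spins of the root window are then uniform. Given its parent, each child window is uniform subject to the value of its central $\epsilon$, and different subtrees are conditionally independent. Evaluating the messages from the leaves upwards, with the rules of the two chains used alternately, gives the stated recursion. $\square$
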